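# On Second-Order Conditions for Broken Extremals in Problems with Delays

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper deals with smooth optimal control problems on a variable time interval whose dynamics contains finitely many constant delays in the state and the control. The problem has endpoint equalities and inequalities and a regular mixed equality constraint without delay. The delays need not be commensurable, and the delayed arguments may be coupled in any way. For a process with a piecewise Lipschitz control, we prove a second-order necessary condition for an extended weak minimum and show that its natural strengthening is sufficient. The breaks may be in resonance with the delays, and the second variation is then in general only piecewise quadratic. If the length of the interval is free and equals an integer combination of the delays, lengthening and shortening are treated as two separate problems. Without delays, the necessary condition contains Osmolovskii's theorem on broken extremals, with Legendre multipliers, and also covers switchings at the ends of the interval.

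**Keywords** Broken extremal · Time delay · Extended weak minimum · Legendre condition · Critical cone · Second variation

**Mathematics Subject Classification** 49K21 · 49K15

## 1 Introduction

When an optimal control has jumps, the second variation should include displacements of the jump points. For ordinary differential equations this theory is well developed. After the first results of Henrion and Shnol', Osmolovskii obtained no-gap conditions for broken extremals under mixed constraints of equality type [2, 3] and of inequality type [4, 5]. Bang-bang controls were treated in [2, 6, 7] and double switchings in [8]. Recently, Agrachev and Motta [9] described the second variation of piecewise regular extremals by means of Jacobi curves.

Our starting point is Theorem 4.1 of Osmolovskii's paper [1]. It concerns a problem on a variable interval with endpoint constraints and regular mixed equalities. The theorem states that, at an extended weak minimum, the maximum of a certain quadratic form over the Lagrange multipliers is nonnegative on the critical cone. Its proof uses a change of time. That paper asks, among other things, for a simple proof of the sharper version with Legendre multipliers, and for the form that corresponds to a switching at an end of the interval.

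Much less is known for systems with delays. Classical conditions of the calculus of variations were extended to them in [10, 11]. The minimum principle with mixed constraints and commensurable delays is given in [13]. For incommensurable control delays, see [14, 15]. To our knowledge, no general second-order conditions that include displacements of the breaks are available.

The change of time is of little help here, since it turns a constant delay into a state-dependent one. Commensurable delays can be removed by Guinn's transformation [12]. However, breaks that differ by a multiple of the basic delay then merge into one break, and the theory of [1] lets them move only together. For incommensurable delays this transformation is not available.

Our aim is to extend the theorem of [1] to arbitrary constant delays, with the same regularity of the control, and to prove a matching sufficient condition. In place of the displacement of a single break, we use a *profile*, which describes how all the breaks are traversed on a common stretched time scale. When there are no delays, the result answers the two questions just mentioned.

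Several tools are classical. The proof of necessity combines the critical variations of Dubovitskii and Milyutin [16] with needle variations and Brouwer's theorem. The proof of sufficiency follows the method of normalized sequences [17], with an order of growth modelled on [3]; compare also [18]. The delayed Legendre condition is handled by averaging over Følner sets [19].

Section 2 illustrates the new effects by an example. The main results are stated in Sect. 3 and proved in Sect. 4. In Sect. 5, we rewrite the second variation in the form used in [1] and discuss special cases.

## 2 A Simple Example

Let the control take the values 0 and 1, so that the mixed constraint is $u(u-1)=0$. Consider the problem

$$\min\int_0^2u(t)\big(\ell(t)+a_1x(t-1)+a_2u(t-1)\big)\,dt,\qquad \dot x=u,\quad x(0)=0,$$

where $\ell(t)=(t-1)^2-\frac14-a_0$ and $x=u=0$ for $t<0$. Let $u=1$ on $]\frac12,\frac32[$ and $u=0$ elsewhere. The distance between the breaks equals the delay. Moving them by small amounts $s_1,s_2$ changes the cost by

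$$a_2(s_2-s_1)_+-a_0(s_2-s_1)+\tfrac12\big(s_1^2+s_2^2+a_1(s_2-s_1)_+^2\big)+\tfrac13(s_2^3-s_1^3).\tag{1}$$

If $a_0=a_2=0$ and $a_1\ne0$, the second-order term is not a quadratic form.

If $0<a_0<a_2$, the first-order term is positive unless $s_1=s_2$. The two breaks are then locked together, and they remain so when $\ell$ is slightly perturbed. Thus resonance cannot be dismissed as exceptional. In this case every small displacement increases the cost, whatever the value of $a_1$. Nevertheless, we shall see that there is no extended weak minimum when $a_1<-2$.

## 3 The General Problem with Delays on a Variable Time Interval. Main Results

### 3.1 Statement of the Problem

Fix $0=r_0<r_1<\dots<r_m$, $m\ge0$, and let $G$ be the additive group generated by these numbers. For $w=(x,u)$ write

$$\mathbf w(t)=(w(t-r_0),\dots,w(t-r_m)).$$

The corresponding arguments of $f$ are denoted by $w_i$, and their control components by $u_i$. *Problem D* is

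$$\min J(p),\qquad F(p)\le0,\quad K(p)=0,\qquad p=(t_0,x(t_0),t_f,x(t_f)),\tag{2}$$

$$\dot x=f(t,\mathbf w),\quad g(t,w)=0\ \text{ a.e. on }[t_0,t_f],\qquad w(t)=\omega(t)\ \text{ for }t<t_0.\tag{3}$$

The state is Lipschitz, and the control is bounded and measurable. We assume that $J,F,K,f,g$ are of class $C^2$, that $\omega$ is of class $C^1$, and that $g_u$ has full row rank wherever $g=0$. The data need only be defined near the points at which we evaluate them. The initial state need not agree with $\omega$. For $m=0$ this is Problem B of [1].

Fix an admissible process $\mathcal T$ and *nodes* $t_0<t_1<\dots<t_N<t_{N+1}=t_f$ such that $u$ is Lipschitz between consecutive nodes. For each $k$, choose a finite set $U_k$ of solutions of $g(t_k,x(t_k),\cdot)=0$ that contains the one-sided limits of $u$ at $t_k$ from within the interval. Let $\Gamma$ be the union of the sets $\{t_k\}\times U_k$ and the closure of the graph of $u$.

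Competing processes are marked by a prime. We subject them to the additional constraint

$$(t_f'-t_0')-(t_f-t_0)\in S,\qquad S\in\{\mathbb R,\ \mathbb R_+,\ \mathbb R_-,\ \{0\}\}.\tag{4}$$

A prescribed length is expressed by $S=\{0\}$ and is then not repeated in (2). **We assume that $S\ne\mathbb R$ whenever $t_f-t_0\in G$.** This loses no generality, since a minimum for $S=\mathbb R$ is the same as a minimum for both $\mathbb R_+$ and $\mathbb R_-$.

**Definition 3.1** The process $\mathcal T$ yields a *$\Gamma$-weak minimum* iff there are $\varepsilon>0$ and an open set $V\supset\Gamma$ such that $J(p')\ge J(p)$ for every process satisfying (2)–(4) and

$$|t_0'-t_0|<\varepsilon,\quad |t_f'-t_f|<\varepsilon,\quad |x'-x|<\varepsilon\ \text{ on the common interval},\quad (t,u'(t))\in V\ \text{ a.e.}$$

For $m=0$, $S=\mathbb R$ and the smallest sets $U_k$, this is the extended ($\Theta$-weak) minimum of [1].

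### 3.2 Legendre Multipliers

Let $\chi$ be the indicator of $[t_0,t_f]$. We continue $w$ by $\omega$ on both sides of this interval. The state $x$ and the adjoint variable $\psi$, when they appear on their own, are continued by constants.

A *record* is a pair of functions $(\chi,w)$, defined at every $t$, such that $\chi(t)\in\{0,1\}$, $w(t)=\omega(t)$ where $\chi(t)=0$, and $w(t)$ has the state component $x(t)$ where $\chi(t)=1$. All our records will be modifications of the record of $\mathcal T$. For a record and a function $\psi$, put

$$H=\chi\psi f(t,\mathbf w),\qquad \bar H=H+\chi\nu g(t,w_0),\qquad \nu(t)=-\sum_iH_{u_i}(t+r_i)\,g_u^+(t,w(t)),\tag{5}$$

where $g_u^+=g_u^*(g_ug_u^*)^{-1}$, and $\nu=0$ where $\chi=0$. Partial derivatives are taken with $\chi,\psi,\nu$ frozen and are evaluated on the record. Set

$$\begin{aligned}\mathcal H_w(t)&=(\mathcal H_x,\mathcal H_u)(t)=\chi(t)\sum_i\bar H_{w_i}(t+r_i),\\ \mathcal H_t(t)&=\bar H_t(t)+\sum_i(1-\chi(t-r_i))\bar H_{w_i}(t)\,\dot\omega(t-r_i).\end{aligned}\tag{6}$$

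By the choice of $\nu$, we always have $\mathcal H_ug_u^*=0$.

A *configuration* $\sigma$ assigns a *mode* $\sigma_k\in U_k$ to each node. At the two ends, the mode $\varnothing$ is also allowed. The record $(\chi^\sigma,w^\sigma)$ agrees with that of $\mathcal T$ off the nodes. At $t_k$, it has $\chi^\sigma=1$ and the control $\sigma_k$, or $\chi^\sigma=0$ if $\sigma_k=\varnothing$.

The pair $(\chi^\sigma(t_0),\chi^\sigma(t_f))$ is the *status* of $\sigma$. Let $\mathcal C$ be the set of configurations with $\chi^\sigma(t_0)+\chi^\sigma(t_f)-1\in S$. The left and the right limits of $\mathcal T$ give configurations $\sigma^-,\sigma^+\in\mathcal C$, of status $(0,1)$ and $(1,0)$, respectively.

Define

$$\dot x^\sigma(t)=\chi^\sigma(t)f(t,\mathbf w^\sigma(t)),\qquad\dot\psi^\sigma(t)=-\mathcal H_x^\sigma(t).$$

These functions, and those in (5) and (6), depend on $\sigma$ only at the points of the finite set

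$$P=\{t_k+r_i-r_j\}\cap[t_0,t_f].$$

We regard $\dot x^\sigma$ and $\dot\psi^\sigma$ as vectors indexed by $P$. *Products of such vectors include summation over $P$.* With $L=\alpha_0J+\alpha F+\beta K$, put

$$\begin{gathered}\dot\psi_0^\sigma=-\sum_{t\in P}\mathcal H_t^\sigma(t),\qquad l(\sigma)=L_{t_f}\chi^\sigma(t_f)-L_{t_0}\chi^\sigma(t_0),\\ h(\sigma)=\psi\dot x^\sigma+l(\sigma),\qquad D(\sigma,\varsigma)=\dot\psi^\varsigma\dot x^\sigma-\dot\psi^\sigma\dot x^\varsigma+\dot\psi_0^\varsigma-\dot\psi_0^\sigma.\end{gathered}\tag{7}$$

Every vector $\lambda=(\alpha_0,\alpha,\beta)$ determines $\psi$ by the linear equation

$$\dot\psi=-\mathcal H_x\ \text{ along }\mathcal T,\qquad\psi(t_f)=L_{x_f},$$

which is solved backwards by steps. The one-sided derivatives of $x$ and $\psi$ are $\dot x^{\sigma^\pm}$ and $\dot\psi^{\sigma^\pm}$. Consider the conditions

$$\alpha_0\ge0,\quad\alpha\ge0,\quad\alpha F(p)=0,\quad\psi(t_0)=-L_{x_0}.\tag{8}$$

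Denote by $\Lambda$ the set of all $\lambda$ that satisfy (8) and condition (a) below, and that satisfy (b)–(d) for every $\sigma$ giving equality in (a):

(a) $h(\sigma)\ge h(\sigma^-)=h(\sigma^+)$ for all $\sigma\in\mathcal C$;

(b) $\mathcal H_u^\sigma(t)=0$ for all $t$;

(c) $\sum_t\langle\bar H^\sigma_{\mathbf{uu}}(t)\mathbf b(t),\mathbf b(t)\rangle\ge0$ for every function $b$ supported on a finite subset of $\{\chi^\sigma=1\}$ and satisfying $g_u(t,w^\sigma(t))b(t)=0$;

(d) $D(\sigma^-,\sigma)\ge0$ if $\sigma\ne\sigma^-$ has status $(0,1)$, and $D(\sigma,\sigma^+)\ge0$ if $\sigma\ne\sigma^+$ has status $(1,0)$.

The elements of $\Lambda$ are the *Legendre multipliers*. They form a convex cone, because equality in (a) holds for a sum only if it holds for both terms. Put $\Lambda_0=\{\lambda\in\Lambda:|\lambda|=1\}$.

We call $\lambda\in\Lambda$ *strictly Legendre* iff the inequalities in (d) are strict and the sums in (c) are at least $c\sum_t|b(t)|^2$ for some $c>0$. A configuration is *tight* iff it gives equality in (a) for all $\lambda\in\Lambda$.

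Let $V\supset\Gamma$ be open. A *patch in $V$* is an element of the set $\mathcal C$ built from any larger finite system of nodes and sets $U_k$ with $\{t_k\}\times U_k\subset V$. Denote by $M(V)$ the closed convex cone of all $\lambda$ satisfying (8) and the *multipoint minimum principle*

$$h(\pi)\ge h(\sigma^-)=h(\sigma^+)\quad\text{for all patches }\pi\text{ in }V.\tag{9}$$

The differences of these values of $h$ do not depend on the system of nodes used to compute them.

### 3.3 Critical Cone and Second Variation

Put $\sigma^*(s)=\sigma^-$ for $s<0$ and $\sigma^*(s)=\sigma^+$ for $s\ge0$. A *profile* is a step function $\sigma:\mathbb R\to\mathcal C$ that equals $\sigma^*$ for large $|s|$ and satisfies, for some numbers $\bar t_0,\bar t_f$,

$$\chi^{\sigma(s)}(t_0)=1_{\{s>\bar t_0\}},\qquad\chi^{\sigma(s)}(t_f)=1_{\{s<\bar t_f\}}\quad\text{a.e.}$$

It prescribes the mode $\sigma_k(s)$ at the instant $t_k+\varepsilon s$.

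Consider triples $z=(\sigma(\cdot),\bar x,\bar u)$, where $\sigma(\cdot)$ is a profile, $\bar u\in L^2$, and $\bar x$ is absolutely continuous off $P$ and constant on each side of $[t_0,t_f]$. Put $\bar w=(\bar x,\bar u)$ inside the interval and $\bar w=0$ outside it. Put also

$$\bar p=(\bar t_0,\bar x(t_0-),\bar t_f,\bar x(t_f+)),\qquad y(s)=(\bar x(t-))_{t\in P}+\int_{-\infty}^s\big(\dot x^{\sigma(s')}-\dot x^{\sigma^*(s')}\big)\,ds'.$$

The *critical cone* $\mathcal K$ consists of the triples such that

$$\dot{\bar x}=f_{\mathbf w}\bar{\mathbf w},\quad g_w\bar w=0\ \text{ a.e. on }[t_0,t_f],\qquad(\bar x(t+))_{t\in P}=y(+\infty),\tag{10}$$

$$J'(p)\bar p\le0,\qquad F_i'(p)\bar p\le0\ \text{ if }F_i(p)=0,\qquad K'(p)\bar p=0.\tag{11}$$

Multiplication by a positive number acts on the profile by dilation. If (10) holds, integration by parts gives, for any vector $\lambda$,

$$L_p\bar p=(\psi(t_0)+L_{x_0})\bar x(t_0-)+\int_{t_0}^{t_f}\mathcal H_u\bar u\,dt+\int_{\mathbb R}\big(h(\sigma(s))-h(\sigma^*(s))\big)\,ds.\tag{12}$$

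For $z\in\mathcal K$ and $\lambda\in\Lambda$, the left-hand side is nonpositive, the first two terms on the right vanish, and the last integrand is nonnegative. Hence $L_p\bar p=0$, and *a critical profile is tight almost everywhere*.

Define the second variation and the order

$$\begin{aligned}\Omega(\lambda,z)={}&\langle L_{pp}\bar p,\bar p\rangle+\int_{t_0}^{t_f}\langle\bar H_{\mathbf{ww}}\bar{\mathbf w},\bar{\mathbf w}\rangle\,dt\\&+2\int_{\mathbb R}\Big(sD(\sigma(s),\sigma^*(s))-\big(\dot\psi^{\sigma(s)}-\dot\psi^{\sigma^*(s)}\big)y(s)\Big)\,ds,\end{aligned}\tag{13}$$

$$\bar\gamma(z)=|\bar x(t_0-)|^2+\int_{t_0}^{t_f}|\bar u|^2dt+\int_{\{\sigma\ne\sigma^*\}}|s|\,ds.$$

Both theorems below are stated under the assumptions of Sect. 3.1.

**Theorem 3.1** *If $\mathcal T$ yields a $\Gamma$-weak minimum, then $\Lambda_0$ is nonempty, and for each $z\in\mathcal K$ there is $\lambda\in\Lambda_0$ such that*

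$$\Omega(\lambda,z)\ge0.$$

*Moreover, $\lambda$ can be chosen in $M(V)$, where $V$ is the set in Definition 3.1.*

**Theorem 3.2** *Suppose that $\Lambda_0$ contains a strictly Legendre element and that, for some $c>0$,*

$$\sup_{\lambda\in\Lambda_0}\Omega(\lambda,z)\ge c\,\bar\gamma(z)\quad\text{for all }z\in\mathcal K.$$

*Then $\mathcal T$ yields a strict $\Gamma$-weak minimum. For suitable $V$, $\varepsilon$ and $c'>0$, the processes in Definition 3.1 satisfy*

$$J(p')-J(p)\ge c'\big(|p'-p|+\|u'-u\|_1\big)^2,$$

*where the norm is taken over the common interval.*

## 4 Proofs

### 4.1 Increment of the Lagrange Function

Throughout, $\rho>0$ is small, and the symbols $O$ and $o$ are uniform as $\rho\to0$.

Let $\sigma':\mathbb R\to\mathcal C$ be measurable, with $E:=\{\sigma'\ne\sigma^*\}\subset[-\rho,\rho]$. Its *switched record* is obtained from the record of $\mathcal T$ by imposing the mode $\sigma_k'(s)$ at each point $t_k+s$ with $\sigma_k'(s)\ne\sigma_k^*(s)$. Quantities computed on this record carry a hat.

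Outside $P+E$, these quantities coincide with those of $\mathcal T$. At a point $t+s$ with $t\in P$ and $s\in E$, they depend only on $t$, $s$ and $\sigma=\sigma'(s)$. Indeed, for small $\rho$, the point $t+s+r_i-r_j$ is within $\rho$ of a node only if $t+r_i-r_j$ is that node. At $t+s$ we have

$$\hat\chi\hat f=\dot x^\sigma(t)+O(s),\quad\hat\chi\hat g=O(s),\quad\hat\nu=\nu^\sigma(t)+O(s),\quad\hat{\mathcal H}_w=\mathcal H_w^\sigma(t)+O(s).\tag{14}$$

For $\sigma=\sigma'(s)$, define the switching function

$$h(\sigma,s)=\sum_{t\in P}\big(\hat{\bar H}(t+s)-H(t+s)\big)+l(\sigma)-l(\sigma^*(s)).$$

**Lemma 4.1** *We have $h(\sigma,s)=h(\sigma)-h(\sigma^*(s))+O(s)$. If (b) holds for $\sigma$ and $\sigma^\pm$, then the remainder equals $sD(\sigma,\sigma^*(s))+o(s)$.*

*Proof* The first assertion follows from (14). For the second, write $*$ for $\sigma^*(s)$. Replacing $\hat\nu(t+s)$ by $\nu^\sigma(t)$ causes an error $O(s^2)$. To $H(t+s)$ we add the vanishing term $\nu^*(t)g(t+s,w(t+s))$.

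Expand the two sums to first order about the records of $\sigma$ and $*$. The increments of time, $\psi$, $x$ and $\omega$ are $s$, $s\dot\psi^*$, $s\dot x^*$ and $s\dot\omega$, up to $o(s)$. The increments of the controls are $O(s)$.

At instants outside $P$, the terms of the two records and their expansions coincide. So we may extend both sums to $P+\{r_0,\dots,r_m\}$. The increment of $(x,u)$ at $t\in P$ then has the coefficient $\mathcal H_w^\sigma(t)$ in the first sum and $\mathcal H_w^*(t)$ in the second. The increments at other instants of $[t_0,t_f]$ cancel. By (b), the control increments drop out. The coefficient of $s$ is therefore

$$(\dot\psi_0^*-\dot\psi_0^\sigma)-(\dot\psi^\sigma-\dot\psi^*)\dot x^*+\dot\psi^*(\dot x^\sigma-\dot x^*)=D(\sigma,*).\qquad\square$$

Call a process $\mathcal T'$ *$\rho$-close* iff it satisfies (3), (4) and the closeness conditions of Definition 3.1, with $\varepsilon=\rho$ and $V$ the $\rho$-neighbourhood of $\Gamma$.

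Such a process determines a map $\sigma'$. For $|s|\le\rho$, let $\sigma_k'(s)=\varnothing$ if $t_k+s\notin[t_0',t_f']$, and otherwise let $\sigma_k'(s)$ be the element of $U_k$ nearest to $u'(t_k+s)$. For $|s|>\rho$, let $\sigma'=\sigma^*$. By (4), $\sigma'(s)\in\mathcal C$ a.e.

Put $\delta x=x'-x$, $\delta p=p'-p$ and $\delta w=w'-\hat w$, and let $\delta u$ be the control component of $\delta w$. Then $\delta w$ vanishes outside $[t_0',t_f']$, and $\|\delta w\|_\infty=O(\rho)$. Let $E_*\subset E$ be the set where $\sigma'$ is not tight, and put

$$\gamma=|x'(t_0')-x(t_0)|^2+\int|\delta u|^2dt+\int_E|s|\,ds+\operatorname{meas}E_*.$$

Since $(\operatorname{meas}E)^2\le4\int_E|s|\,ds$, Gronwall's inequality gives

$$\|\delta x\|_\infty+|\delta p|+\|u'-u\|_1=O(\sqrt\gamma).\tag{15}$$

Define $\Delta(t+s)=\dot x^{\sigma'(s)}(t)-\dot x^{\sigma^*(s)}(t)$ for $t\in P$, $s\in E$, and $\Delta=0$ elsewhere. Expanding (3) about the switched record and using (14), we get

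$$\delta\dot x=\Delta+\hat\chi\hat f_{\mathbf w}\delta\mathbf w+e,\qquad\|e\|_1=O(\gamma),\qquad\|\hat g_w\delta w\|_2=o(\sqrt\gamma).\tag{16}$$

**Lemma 4.2** *Let $\lambda\in\Lambda$, and write $\delta x_s=(\delta x(t+s))_{t\in P}$. For $\rho$-close processes,*

$$\begin{aligned}L(p')-L(p)={}&\int_{E_*}\big(h(\sigma')-h(\sigma^+)\big)ds+\tfrac12\langle L_{pp}\delta p,\delta p\rangle+\tfrac12\int\langle\hat{\bar H}_{\mathbf{ww}}\delta\mathbf w,\delta\mathbf w\rangle dt\\&+\int_E\Big(sD(\sigma',\sigma^*)-\big(\dot\psi^{\sigma'}-\dot\psi^{\sigma^*}\big)\delta x_s\Big)ds+o(\gamma).\end{aligned}\tag{17}$$

*Proof* By the boundary conditions for $\psi$,

$$L_p\delta p=\int_E\big(l(\sigma')-l(\sigma^*)\big)ds+\int\big(\dot\psi\,\delta x+\hat\chi\psi f(t,\mathbf w')-H\big)dt.$$

Add $\hat\chi\hat\nu g(t,w')=0$ to the last integrand and expand about the switched record. After shifting the variable in the linear terms, we obtain

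$$L_p\delta p=\int_Eh(\sigma'(s),s)\,ds+\int\big((\hat{\mathcal H}_x+\dot\psi)\delta x+\hat{\mathcal H}_u\delta u\big)dt+\tfrac12\int\langle\hat{\bar H}_{\mathbf{ww}}\delta\mathbf w,\delta\mathbf w\rangle dt+o(\gamma).$$

The second integrand vanishes outside $P+E$. On $P+E$ we apply (14), with a total error $O(\rho)\int_E|s|\,ds=o(\gamma)$. For $s\in E\setminus E_*$, we use (b) and the second assertion of Lemma 4.1.

For $s\in E_*$, the integrands of the first two integrals add up to $h(\sigma')-h(\sigma^+)+O(\rho)$, and the last integrand of (17) is $O(\rho)$. Since $\operatorname{meas}E_*\le\gamma$, these errors contribute $o(\gamma)$. Taylor's formula for $L$ completes the proof. $\square$

### 4.2 Proof of the Necessary Condition

**Lemma 4.3** *$M(V)\subset\Lambda$.*

*Proof* Condition (a) is part of (9). Let $\sigma$ give equality in it, and take $b$ as in (c). Change the control of $w^\sigma$ on the support of $b$ by $\delta u=\theta b+O(\theta^2)$, keeping $g=0$. For small $|\theta|$ this gives a patch in $V$, so

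$$0\le\sum_t\mathcal H_u^\sigma\delta u+\tfrac12\sum_t\langle\bar H_{\mathbf{uu}}^\sigma\delta\mathbf u,\delta\mathbf u\rangle+o(\theta^2).$$

Hence $\mathcal H_u^\sigma$ vanishes on $\ker g_u$. Together with $\mathcal H_u^\sigma g_u^*=0$, this proves (b), and then (c) follows.

Now let $s\ne0$ be small and let $\sigma$ have the status of $\sigma^*(s)$. At the points $t_k+s$ with $\sigma_k\ne\sigma_k^*(s)$, impose controls $\sigma_k+O(s)$ that satisfy $g=0$. Applied to the record of $\sigma^+$, this defines a patch $\pi$. By (b) and (14),

$$h(\pi)-h(\sigma^+)=h(\sigma,s)+O(s^2).$$

Lemma 4.1 and (9) give $sD(\sigma,\sigma^*(s))+o(s)\ge0$, which is (d). $\square$

*Proof of Theorem 3.1* Discard the inactive inequalities and put $\Phi=(J,F,K)$, so that $L=\lambda\Phi$.

(i) *A family of processes.* Take a profile $\sigma'$ that equals $\sigma^*$ outside a small interval, a small bounded function $b$, and a small vector $\xi$. On the interval $\{\hat\chi=1\}$, put

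$$u'=\hat u+b+\hat g_u^*\eta,$$

where $\eta=\eta(t,x')$ is the small solution of $g(t,x',u')=0$ given by the implicit function theorem. Solve (3) by steps from $x'(t_0')=x(t_0)+\xi$. We get a process $\mathcal T(\sigma',b,\xi)$ that satisfies (3), (4) and

$$\delta u=(I-\hat g_u^+\hat g_u)b-\hat g_u^+(\hat g+\hat g_x\delta x)+O(|b|^2+|\delta x|^2+|\hat g|^2).\tag{18}$$

(ii) *The second-order term.* Let $z\in\mathcal K$ have a bounded $\bar u$, continued by zero. Put

$$\mathcal T_\varepsilon=\mathcal T\big(\sigma(\cdot/\varepsilon),\,\varepsilon\bar u,\,\varepsilon\bar x(t_0-)\big).$$

The set $E_*$ is null and $\gamma=O(\varepsilon^2)$. Let $Y_\varepsilon$ be the absolutely continuous function with initial value $\varepsilon\bar x(t_0-)$ and derivative $\varepsilon\dot{\bar x}+\Delta$. It is $O(\varepsilon)$, and it equals $\varepsilon\bar x$ outside an $O(\varepsilon)$-neighbourhood of $P$.

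Since $g_w\bar w=0$, we have $\bar u=(I-g_u^+g_u)\bar u-g_u^+g_x\bar x$. Hence, by (10), (16) and (18), both $\delta x$ and $Y_\varepsilon$ satisfy the linear equation

$$\dot Y=\Delta+\chi f_{\mathbf w}\mathbf W,\qquad W=\chi\cdot\big(Y,\ \varepsilon(I-g_u^+g_u)\bar u-g_u^+g_xY\big),$$

up to residuals of $L^1$-norm $O(\varepsilon^2)$. Gronwall's inequality gives $\delta x=Y_\varepsilon+O(\varepsilon^2)$.

It follows that $\delta w/\varepsilon\to\bar w$ in $L^2$, that $\delta x_{\varepsilon s}/\varepsilon\to y(s)$ locally uniformly, and that $p_\varepsilon=p+\varepsilon\bar p+O(\varepsilon^2)$. So, along a sequence $\varepsilon\to0$ and for some vector $q$,

$$\Phi(p_\varepsilon)=\Phi(p)+\varepsilon\Phi'(p)\bar p+\varepsilon^2(q+o(1)).\tag{19}$$

Lemma 4.2 and the equality $L_p\bar p=0$ show that

$$\lambda q=\tfrac12\Omega(\lambda,z)\quad\text{for all }\lambda\in\Lambda.$$

(iii) *First-order corrections.* Take finitely many patches $\pi_j$, and enlarge the system of nodes and the sets $U_k$ to include them. This does not change $\mathcal T_\varepsilon$. Let $\theta=(\xi,\theta_0,\theta_1,\dots)$ range over a bounded set, with all $\theta_j\ge0$.

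Suppose first that $S\ne\mathbb R$. A profile passes from status $(0,1)$ to status $(1,0)$, possibly through a third status, and $S$ allows at most one such status. So, for each $j\ge1$, there is a point of $\sigma(\cdot/\varepsilon)$ at which a piece carrying $\pi_j$ can be inserted without violating this order. Insert a piece of length $\varepsilon^2\theta_j$ there, and push the rest of the profile to the right. Finally, translate the whole profile to the left by $\varepsilon^2\theta_0$. The integral of $\dot x^{\sigma'}-\dot x^{\sigma^*}$ changes by $\varepsilon^2$ times

$$\sum_{j\ge1}\theta_j(\dot x^{\pi_j}-\dot x^{\sigma^+})+\theta_0(\dot x^{\sigma^+}-\dot x^{\sigma^-}).\tag{20}$$

The same formula holds with $l$ in place of $\dot x$.

If $S=\mathbb R$, then $t_0\notin t_f+G$. In this case, perform the operations separately on the nodes in $t_f+G$ and on the remaining nodes. Each group contains only one end, so the insertions are possible. Since $\dot x^\sigma(t)$ depends only on the modes in $t+G$, formula (20) remains valid.

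Add $\varepsilon^2\xi$ to the initial state, and call the resulting process $\mathcal T_{\varepsilon,\theta}$. Its endpoints depend continuously on $\theta$.

With the feedback of (i) substituted, the right-hand sides of the equations for $\mathcal T_{\varepsilon,\theta}$ and $\mathcal T_\varepsilon$ are different functions of the states only on a set of measure $O(\varepsilon^2)$ near $P$. There they equal the corresponding velocities $\dot x^\sigma$ up to $O(\varepsilon)$. Their derivatives with respect to the states converge boundedly in measure to the derivatives along $\mathcal T$.

Thus $(x_{\varepsilon,\theta}-x_\varepsilon)/\varepsilon^2$ is bounded and converges off $P$, uniformly in $\theta$. The limit $\bar x_\theta$ solves the linearized equation with the control $-g_u^+g_x\bar x_\theta$, the initial value $\xi$ and the jumps (20). The computation leading to (12), together with $\mathcal H_ug_u^*=0$, gives for every vector $\lambda$

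$$\begin{aligned}\varepsilon^{-2}\lambda\big(\Phi(p_{\varepsilon,\theta})-\Phi(p_\varepsilon)\big)\to{}&(\psi(t_0)+L_{x_0})\xi+\sum_{j\ge1}\theta_j\big(h(\pi_j)-h(\sigma^+)\big)\\&+\theta_0\big(h(\sigma^+)-h(\sigma^-)\big).\end{aligned}\tag{21}$$

(iv) *Separation and a fixed point.* Each term on the right of (21) is linear in $\lambda$, and so defines a vector in the target space of $\Phi$. Let $Q$ be the convex cone generated by all these vectors, for all $\xi$ and all patches, and by the coordinate vectors $e_0,e_1,\dots$ corresponding to $J$ and $F$. Its dual cone is exactly $M(V)$.

Suppose that $\Omega(\lambda,z)<0$ for all nonzero $\lambda\in M(V)$; this includes the case $M(V)=\{0\}$. By (ii) and Lemma 4.3, $-q\in\operatorname{int}Q$. Hence, for some $\kappa>0$, the point $-q-\kappa e_0$ is interior to a simplex with vertices in $Q$.

Represent each vertex by finitely many generators and interpolate the coefficients affinely. To a point $Y$ of the simplex there then correspond parameters $\theta(Y)$ and coefficients $\zeta_i(Y)\ge0$ of the vectors $e_i$. By (19) and (21),

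$$\varepsilon^{-2}\big(\Phi(p_{\varepsilon,\theta(Y)})-\Phi(p)-\varepsilon\Phi'(p)\bar p\big)+\sum_i\zeta_i(Y)e_i=q+Y+o(1),$$

uniformly in $Y$. The left-hand side is continuous in $Y$. By Brouwer's theorem, for small $\varepsilon$ it takes the value $-\kappa e_0$.

In view of (11), the corresponding process is admissible and has a smaller cost than $\mathcal T$. It satisfies the closeness conditions of Definition 3.1, which is a contradiction. Taking $z=0$, we see in particular that $M(V)\ne\{0\}$.

(v) *Unbounded $\bar u$.* For a fixed profile, the solutions of (10) depend affinely and continuously on $\bar x(t_0-)$ and $b\in L^2$, through $\bar u=(I-g_u^+g_u)b-g_u^+g_x\bar x$. Bounded functions $b$ are dense in $L^2$. So the linear part of the finite-rank map $(\bar x(t_0-),b)\mapsto\bar p$ has a right inverse, defined on its range, whose values have bounded $b$.

Truncate $b$ and restore $\bar p$ by means of this right inverse. In this way any $z\in\mathcal K$ is approximated by elements of $\mathcal K$ with the same profile and bounded controls. Since the unit sphere of $M(V)$ is compact, the assertion passes to the limit. $\square$

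### 4.3 Proof of the Sufficient Condition

For incommensurable delays the cosets of $G$ are dense, and the Hessian with respect to the control does not in general split into finite blocks. The next lemma shows that the finite sums in (c) still control it.

**Lemma 4.4** *Suppose that the sums in (c) are at least $c\sum_t|b(t)|^2$ for all tight $\sigma$. Let $\sigma'$ take tight values, with $E\subset[-\rho,\rho]$. If $b\in L^2$ vanishes where $\hat\chi=0$ and satisfies $\hat g_ub=0$, then*

$$\hat Q(b):=\int\langle\hat{\bar H}_{\mathbf{uu}}\mathbf b,\mathbf b\rangle\,dt\ge(c-o(1))\|b\|_2^2.$$

*Proof* The group $G$ is free abelian of finite rank. So, given $\eta>0$, there is a finite box $B\subset G$ such that

$$n_{ij}:=|(B+r_i)\cap(B+r_j)|\ge(1-\eta)|B|\quad\text{for all }i,j.$$

Let $b_t$ equal $b$ on $t+B$ and zero elsewhere, and put

$$Q_t=\sum_\tau\langle\hat{\bar H}_{\mathbf{uu}}(\tau)\mathbf b_t(\tau),\mathbf b_t(\tau)\rangle.$$

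This sum involves the record only on $t+B'$, where $B'=B+\{r_i-r_j\}$.

If no point of $t+B'$ is within $\rho$ of a node, then $Q_t$ is one of the sums in (c) for $\sigma^+$. Otherwise one of these points is $t_k+s$ with $|s|\le\rho$, and $t-s+B'$ lies in the fixed finite set $t_k+B'-B'$. For small $\rho$, each point of that set is either a node or farther than $2\rho$ from all nodes. Hence the switched record on $t+B'$ differs by $O(\rho)$ from the record of $\sigma'(s)$ on $t-s+B'$. So do the projections onto $\ker g_u$.

In both cases, $Q_t\ge(c-O(\rho))\sum_\tau|b_t(\tau)|^2$ for a.e. $t$. Integrating over $t\in\mathbb R$, we get

$$\sum_{i,j}n_{ij}\int\langle\hat{\bar H}_{u_iu_j}(\tau)b(\tau-r_j),b(\tau-r_i)\rangle\,d\tau\ge(c-O(\rho))|B|\,\|b\|_2^2.$$

The left-hand side differs from $|B|\hat Q(b)$ by at most $C\eta|B|\,\|b\|_2^2$, where $C$ does not depend on $B$. Let first $\rho\to0$ and then $\eta\to0$. $\square$

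A *relaxed profile* is a measurable family $\mu(s)$ of probability vectors on $\mathcal C$ with two properties. It is concentrated on the statuses prescribed by two numbers $\bar t_0,\bar t_f$, and it has a finite moment

$$I(\mu)=\int|s|\big(1-\mu_{\sigma^*(s)}(s)\big)\,ds.$$

We extend $y$, (10), (11), $\Omega$ and $\bar\gamma$ to relaxed profiles by averaging each function of $\sigma(s)$ with respect to $\mu(s)$.

**Lemma 4.5** *The inequality assumed in Theorem 3.2 also holds for critical triples with a relaxed profile.*

*Proof* Take a large $R$. Divide $[-R,R]$ into short intervals, with $0,\bar t_0,\bar t_f$ among the division points. On each interval, use the configurations $\sigma$ in succession, for the times $\int\mu_\sigma\,ds$.

To the right of $R$, use the configurations $\sigma\ne\sigma^+$ for the times $\int_R^\infty\mu_\sigma\,ds$, and then use $\sigma^+$. These times are $o(1/R)$, so the moment of this part tends to zero. Proceed similarly to the left of $-R$.

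We obtain profiles with the same $\bar t_0$, $\bar t_f$ and $y(+\infty)$. Together with the same $\bar x,\bar u$, they define elements of $\mathcal K$. As $R\to\infty$ and the mesh tends to zero, the profiles converge weakly* to $\mu$, and the functions $y$ converge uniformly. Hence $\bar\gamma$ converges, and $\Omega$ converges uniformly on $\Lambda_0$. $\square$

*Proof of Theorem 3.2* By (15), it suffices to show that $J(p')-J(p)\ge c'\gamma$ for admissible $\rho$-close processes. Assume the contrary. Then there are admissible $\rho_n$-close processes, $\rho_n\to0$, with $\gamma_n>0$ and $J(p_n)-J(p)\le\gamma_n/n$. Put $\varepsilon_n=\sqrt{\gamma_n}$.

(i) *The limit direction.* Pass to a subsequence along which $\delta p_n/\varepsilon_n\to\bar p$ and $\delta u_n/\varepsilon_n\rightharpoonup\bar u$ in $L^2$. We may also assume that the indicator of $\{s:\sigma_n'(\varepsilon_ns)=\sigma\}$ converges weakly* to some $\mu_\sigma$, for each $\sigma$.

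The moment $I_n=\gamma_n^{-1}\int_{E_n}|s|\,ds$ is at most 1. So the part of $E_n/\varepsilon_n$ outside $[-R,R]$ has measure at most $1/R$. Consequently, $\mu$ is a relaxed profile, and near each point of $P$ the primitive of $\Delta_n/\varepsilon_n$ converges uniformly in the stretched variable.

By (16), the rest of $\delta x_n/\varepsilon_n$ is bounded in $W^{1,2}$, up to a uniformly small term. We may assume that it converges uniformly. Thus $\delta x_n/\varepsilon_n$ converges boundedly off $P$ to a function $\bar x$, and $(\delta x_n)_{\varepsilon_ns}/\varepsilon_n\to y(s)$ locally uniformly.

The coefficients with hats converge boundedly in measure to those of $\mathcal T$. Passing to the limit in (16), in the constraints and in the cost, we find that $z=(\mu,\bar x,\bar u)$ satisfies (10) and (11). Moreover, $\bar\gamma(z)\le1$.

(ii) *A lower bound.* Call $\lambda\in\Lambda$ *strict* iff there is $c_\lambda>0$ with the following properties:

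- $h(\sigma)-h(\sigma^+)\ge c_\lambda$ for every $\sigma$ that is not tight;
- for tight $\sigma$, the quantities in (d) are at least $c_\lambda$, and the sums in (c) are at least $2c_\lambda\sum_t|b(t)|^2$.

A strict element $\lambda^*$ exists. To obtain it, add to the strictly Legendre element one multiplier for each configuration that is not tight. Since $\lambda+\theta\lambda^*$ is strict for $\lambda\in\Lambda$ and $\theta>0$, the strict elements are dense in $\Lambda$. We claim that, for each of them,

$$\tfrac12\Omega(\lambda,z)+c_\lambda\big(1-\bar\gamma(z)\big)\le0.\tag{22}$$

Divide (17) by $\gamma_n$. The left-hand side is at most $\alpha_0/n$. The first term on the right is at least $c_\lambda\operatorname{meas}E_{*n}/\gamma_n$. By (i), the endpoint term and the term containing $\delta x_s$ converge to the corresponding terms of $\frac12\Omega$.

Next, suppose that $|s|>R\varepsilon_n$, where $R>\max(|\bar t_0|,|\bar t_f|)$ and $n$ is large. Then $\sigma_n'(s)$ has the status of $\sigma^*(s)$. So $sD(\sigma_n',\sigma^*)\ge c_\lambda|s|$ if $s\in E_n\setminus E_{*n}$. Also $\int_{E_{*n}}|s|\,ds=o(\gamma_n)$. Using weak* convergence on $[-R,R]$ and letting $R\to\infty$, we get

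$$\gamma_n^{-1}\int_{E_n}sD(\sigma_n',\sigma^*)\,ds\ge\int sD(\mu,\sigma^*)\,ds+c_\lambda\big(I_n-I(\mu)\big)-o(1).\tag{23}$$

Finally, put $b_n=\hat\chi_n(\delta u_n/\varepsilon_n-\bar u)$. Then $b_n\rightharpoonup0$, while the normalized state variations converge strongly in $L^2$. Hence

$$\gamma_n^{-1}\int\langle\hat{\bar H}_{\mathbf{ww}}\delta\mathbf w_n,\delta\mathbf w_n\rangle dt=\int\langle\bar H_{\mathbf{ww}}\bar{\mathbf w},\bar{\mathbf w}\rangle dt+\hat Q_n(b_n)+o(1).$$

By (16), $\hat g_ub_n\to0$ in $L^2$. The $L^2$-norm of $b_n$ on $P+E_{*n}$ also tends to zero, because $\|\delta u_n\|_\infty\to0$ and $\operatorname{meas}E_{*n}\le\gamma_n$. So, with an error $o(1)$, we may project $b_n$ onto $\ker\hat g_u$ and set it equal to zero on $P+E_{*n}$.

After this, $\hat Q_n(b_n)$ does not depend on the values of $\sigma_n'$ on $E_{*n}$, and we replace them by $\sigma^*$. Lemma 4.4 gives

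$$\tfrac12\hat Q_n(b_n)\ge c_\lambda\big(\|\delta u_n\|_2^2/\gamma_n-\|\bar u\|_2^2\big)-o(1).\tag{24}$$

Add the estimates obtained. By the definition of $\gamma_n$, the total coefficient of $c_\lambda$ tends to $1-\bar\gamma(z)$. This proves (22).

(iii) *The contradiction.* By (22) and density, $\Omega(\lambda,z)\le0$ for all $\lambda\in\Lambda$. Lemma 4.5 gives $\bar\gamma(z)=0$. Hence $z$ is the zero direction, and (22) becomes $c_\lambda\le0$, which is false. $\square$

## 5 Equivalent Formulation and Special Cases

Let a profile take the values $\sigma^0=\sigma^-,\sigma^1,\dots,\sigma^n=\sigma^+$, with switching points $s_1\le\dots\le s_n$. Let $[\,\cdot\,]^j$ denote the jump from the $(j-1)$th value to the $j$th. Put

$$\bar x^0=(\bar x(t-))_{t\in P},\qquad\bar x^j=\bar x^{j-1}-[\dot x]^js_j.$$

**Lemma 5.1** *The last term of (13) equals*

$$\sum_{j=1}^n\Big([\dot\psi_0+\dot\psi\dot x]^js_j^2+2[\dot\psi\bar x]^js_j\Big).\tag{25}$$

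*Proof* Write $*$ for $\sigma^*(s)$, and put $X(s)=y(s)+s\dot x^*$. This function is continuous and equals $\bar x^j+s\dot x^\sigma$ on the $j$th piece. The integrand in (13) is

$$-s\dot\psi_0^\sigma-\dot\psi^\sigma X+A'(s),\qquad A=\tfrac{s^2}2(\dot\psi_0^*-\dot\psi^*\dot x^*)+s\dot\psi^*X.\tag{26}$$

The function $A$ is continuous. On the $j$th piece, the first two terms of (26) equal $-B'$, where

$$B=\tfrac{s^2}2(\dot\psi_0^\sigma+\dot\psi^\sigma\dot x^\sigma)+s\dot\psi^\sigma\bar x^j.$$

Since $A=B$ for large $|s|$, the integral is the sum of the jumps of $B$. $\square$

Thus $\Omega$ is a quadratic form once the sequence of configurations is fixed.

Formula (26) also gives an *interchange rule*. Suppose that a piece of length $a$ carrying $\sigma$ is followed by a piece of length $a'$ carrying $\varsigma$, of the same status. Interchanging them preserves $\bar x$ and $\bar p$, and adds $2aa'D(\sigma,\varsigma)$ to $\Omega$.

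*Problems without delays.* Let $m=0$ and $S=\mathbb R$, and take the smallest sets $U_k$. Then $P$ is the set of nodes, and different nodes do not interact.

Put $\psi_0=-H$. Condition (a) says that $\psi_0$ is continuous and satisfies the transversality conditions. From (b) we get $\dot\psi_0=-\bar H_t$ by differentiation. Conditions (c) and (d) are the Legendre–Clebsch condition and the inequalities $D^k(\bar H)\ge0$. So $\Lambda_0$ is, up to normalization, the set $\operatorname{Leg}(\Lambda_0^\Theta)$ of [1].

For the profile in which the $k$th mode changes just once, at $\bar t_k$, relations (10) and (11) become the critical cone (34) of [1]. By (25), $\Omega$ becomes the form (35) of [1]. Hence Theorem 3.1 contains [1, Theorem 4.1] and its sharper version $\mathcal A'(\Theta)$. The latter was first proved in [3]; Sects. 4.1 and 4.2 give a short proof of it.

*A switching at the final time.* Still with $m=0$, add a value $u_f$ to $U_{N+1}$. Mark by $f$ the quantities computed at $t_f$ with the control $u_f$, and by $-$ the left limits. Use $u_f$ for $\bar t_*<s<\bar t_f$, where $\bar t_*\le\bar t_f$, and put

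$$\bar x^f=\bar x^--(\dot x^f-\dot x^-)\bar t_*.$$

The final state component of $\bar p$ is $\bar x^f+\dot x^f\bar t_f$. By (25), the terminal terms of the form are

$$\begin{aligned}&(\dot\psi_0^f+\dot\psi^f\dot x^f-\dot\psi_0^--\dot\psi^-\dot x^-)\bar t_*^2+2(\dot\psi^f\bar x^f-\dot\psi^-\bar x^-)\bar t_*\\&\qquad-(\dot\psi_0^f+\dot\psi^f\dot x^f)\bar t_f^2-2\dot\psi^f\bar x^f\bar t_f.\end{aligned}$$

For a critical direction, (d) and the interchange rule show that no other arrangement of the two modes gives a smaller value. This is the form asked for in [1, Sect. 5, Problem 3]. The initial time is treated in the same way.

*The example of Sect. 2.* Introduce the cost as a state, put the initial conditions and $t_0=0$ into $K$, and take $S=\{0\}$. A nonzero multiplier must have $\alpha_0>0$, and it is determined by $\alpha_0=1$. If $v_1,v_2$ are the modes at the two breaks, then

$$h=-a_0(v_1+v_2)+a_2v_1v_2+\text{const}.$$

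For $a_0=a_2=0$, formula (25) gives $s_1^2+s_2^2+a_1(s_2-s_1)_+^2$, in agreement with (1).

For $0<a_0<a_2$, only the pairs $(0,1)$ and $(1,0)$ minimize $h$, and the quantity in (d) is $2+a_1$. If $a_1<-2$, then $\Lambda_0$ is empty, and Theorem 3.1 excludes a minimum. If $a_1>-2$, then on $\mathcal K$ we have

$$\Omega=2(2+a_1)\bar\gamma-a_1\bar s^2,\qquad\bar s^2\le2\bar\gamma,$$

where $\bar s$ is the net displacement of the breaks. Theorem 3.2 then gives a strict minimum.

## 6 Conclusions and Perspectives

We have obtained necessary and sufficient second-order conditions for extremals with piecewise Lipschitz controls in problems with arbitrary constant delays. The sufficient condition arises from the necessary one by making the inequalities uniformly strict. Compared with the case without delays, the values at one break are replaced by vectors indexed by the finite set $P$, and the displacement of a break is replaced by a profile. With these replacements, formula (25) has the same appearance as in [1].

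As in [1], the necessary condition may hold trivially when the multiplier set contains a pair $\pm\lambda$. The following questions are not addressed here.

1. Our mixed constraint is an equality without delay. If it contains delayed controls, a break can force further breaks. Which profiles are then admissible?
2. Can the results be extended to mixed inequality constraints, as was done without delays in [4, 5]?
3. For time-dependent delays the shifts need not commute, and the averaging in Lemma 4.4 is not available in its present form. What is the right Legendre condition in this case?
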